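# The Scatterplot of an Accuracy Estimator Determines the Approximability of Learning Advisor Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A parameter advisor aligns sequences under each of $k$ parameter choices and keeps the alignment that its accuracy estimator scores highest. DeBlasio and Kececioglu showed that finding the best $k$ choices is NP-complete, and gave an approximation ratio of order $1/k$ that takes no account of the estimator's quality. We ask what can be guaranteed when the estimator's scatterplot of true against estimated accuracy lies in a given region $R$.

We answer this exactly, at error tolerance zero, for every region satisfying a mild condition on ties. One deterministic polynomial-time algorithm, which is not told $R$, achieves an explicit ratio $\alpha(R)$, and every larger constant ratio is NP-hard. The same holds for the whole curve of attainable against optimal accuracy. When estimates lie between $\gamma$ times the true accuracy and the true accuracy, known results give ratio $\gamma(1-1/e)$. We show that the threshold is always larger. It equals $\gamma$ for all $\gamma\le 0.5924\ldots$, and beyond this point it follows a second explicit curve that rises to $1-1/e$.

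**Index Terms**—Parameter advising, accuracy estimation, algorithm portfolios, approximation algorithms, hardness of approximation.

## 1 Introduction

The accuracy of a multiple sequence alignment depends on the substitution scores and gap penalties used to compute it. A *parameter advisor* therefore runs the aligner under a small set of parameter choices, and lets an *accuracy estimator* decide among the results. DeBlasio and Kececioglu [1] formalized the task of learning this set as the Advisor Set problem.

Estimators make mistakes, so a larger set can be a worse one. Suppose one parameter choice yields an alignment of accuracy 0.90 and estimate 0.72, while a second yields accuracy 0.75 and estimate 0.75. Both estimates are within 20% of the truth, yet offering the second choice lowers the advisor's accuracy from 0.90 to 0.75.

Such mistakes are usually displayed in a *scatterplot* of true against estimated accuracy, as in Figure 2 of [1]. The theory in [1], however, allows points anywhere in the unit square. If the points lie on the diagonal, the best achievable approximation ratio is $1-1/e$. We determine the best ratio for the scatterplots between these extremes. For example, if the estimator never overestimates, and never underestimates by more than 20%, the answer is about 0.615.

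### 1.1 Related work

Kececioglu and DeBlasio [2] used integer programming to find optimal sets for an *oracle*, an advisor that sees true accuracies. For an oracle the problem is maximum facility location, where the greedy algorithm has ratio $1-1/e$ (Cornuéjols, Fisher, and Nemhauser [3]) and any larger constant is NP-hard (Feige [4]). For an arbitrary estimator at tolerance zero, the procedure `Greedy` of [1] extends an optimal set of constant size $\ell$ and has tight ratio $\ell/k$.

The closest analysis that accounts for estimator quality is by Balcan, Sandholm, and Vitercik [5, Section 5], in the language of algorithm portfolios. They build a set greedily for the oracle, losing a factor $1-1/e$, and then separately subtract the error of the selector. For relative error $\gamma$, this two-step argument gives ratio $\gamma(1-1/e)$, which is the best earlier guarantee we know for growing $k$. Horel and Singer [6] study approximately submodular functions given by a value oracle. They show that small errors defeat both the greedy algorithm and all algorithms making polynomially many queries.

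Selection according to someone else's ranking also arises in facility location with client preferences [7] and in assortment optimization, where unrestricted rankings rule out any constant ratio (Aouad et al. [8]).

Our methods descend from work on coverage. Sampling from a linear program and derandomizing by conditional expectations are standard. Dudycz et al. [9] and Barman, Fawzi, and Fermé [10] match Poisson-type rounding guarantees with hardness proofs based on Feige's partition systems [4], and the marking step of our reduction is a version of that gadget. Their objectives are monotone concave functions of the number of times an element is covered. The advising objective is in general neither monotone nor submodular.

### 1.2 Our contributions

For each region $R$ we define a number $\alpha(R)$ in terms of chains of five points of $R$. We give a single algorithm with ratio $\alpha(R)$ for all $R$ simultaneously, and prove a matching NP-hardness result for all *regular* $R$. These include all open regions, all convex regions with nonempty interior, and all rational scatterplots without tied estimates. Both results extend to the best accuracy attainable at each value of the optimum. There are three further consequences.

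- For relative error $\gamma$, the threshold is $\min\{\gamma,r(\gamma)\}$ for an explicit function $r$. When $\gamma\le0.5924$, the factor $1-1/e$ disappears entirely.
- On these same instances, `Greedy` has worst-case ratio $O(1/k)$ for every fixed $\gamma<1$.
- If $R$ contains the origin, the threshold is attained by a random set that is chosen *without consulting the estimator*, even when measured against the best oracle.

### 1.3 Plan of the paper

Section 2 reviews advisors, and Section 3 defines the threshold of a region. Section 4 gives the algorithm, and Section 5 the matching hardness result. Section 6 evaluates the threshold for relative and absolute error. Section 7 concludes.

## 2 Advisors and Oracles

An instance of Advisor Set [1] has a universe $U$ of $m$ parameter choices, a cardinality bound $1\le k\le m$, and benchmarks $i$ with weights $w_i\ge0$ that sum to 1. Aligning benchmark $i$ under choice $j$ gives an alignment with *accuracy* $a_{ij}\in[0,1]$ and *estimate* $E_{ij}\in[0,1]$. All data are rational. In [1] the estimates are fixed convex combinations of feature values. One feature suffices to realize any table of estimates, so we take the $E_{ij}$ as input.

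Given a nonempty set $P\subseteq U$, the advisor selects on each benchmark a choice in $P$ of highest estimate, breaking ties uniformly at random. Let $\mathcal A_i(P)$ be its expected accuracy on benchmark $i$, and put

$$f(P)=\sum_i w_i\,\mathcal A_i(P),\qquad \mathrm{OPT}=\max_{1\le|P|\le k}f(P).$$

This is the problem of [1] with error tolerance $\epsilon=0$, the value that generally performed best in their experiments. We use this tolerance throughout.

The best accuracy available to an oracle is

$$\mathrm{ORC}=\max_{1\le|P|\le k}\ \sum_i w_i\max_{j\in P}a_{ij}\ \ge\ \mathrm{OPT}.$$

## 3 The Threshold of a Scatterplot

A *region* is a set $R\subseteq[0,1]^2$ of points $(a,E)$, at least one of which has accuracy $a>0$.

**Definition 1 (Advisor Set in a Region).** An instance *lies in* $R$ if $(a_{ij},E_{ij})\in R$ for all $i$ and $j$. The region is fixed, while $k$ is part of the input.

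**Definition 2 (Profile).** A *chain* is a sequence $(p_1,\dots,p_5)$ of points $p_h=(a_h,E_h)\in R$, not necessarily distinct, with $E_1\ge\cdots\ge E_5$. A *profile* is a chain together with numbers $0\le s\le t\le1$. Its *hidden*, *sampled*, and *default* values are

$$\begin{aligned}
H&=a_1s+a_2(t-s)+a_4(1-t),\\
S&=a_1(1-e^{-s})+a_2(e^{-s}-e^{-t})+a_3e^{-t},\\
D&=a_5 .
\end{aligned}$$

These values have the following meaning. Imagine a hidden advisor set that offers exactly one special alignment on each benchmark. That alignment is at $p_1$, $p_2$, or $p_4$ with probabilities $s$, $t-s$, and $1-t$, and the set's other alignments are at $p_5$. This set scores $H$. An uncoordinated set of the same size offers a Poisson number of special alignments, and also a decoy at $p_3$ that masks any at $p_4$. It scores $S$. A single parameter choice almost always lands at $p_5$, and scores $D$.

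**Definition 3 (Threshold).** Let $K(R)$ be the convex hull of the triples $(H,S,D)$ of all profiles. The *threshold* and the *accuracy curve* of $R$ are

$$\alpha(R)=\inf_{\substack{(H,S,D)\in K(R)\\ H>0}}\frac{\max\{S,D\}}{H},\qquad
\Psi_R(c)=\inf_{\substack{(H,S,D)\in K(R)\\ H\ge c}}\max\{S,D\}.$$

The curve is defined for those $c\ge 0$ where some triple has $H\ge c$. It satisfies $\Psi_R(c)\ge\alpha(R)\,c$.

The default value can matter. For $R=\{(0,1),(1,\tfrac12),(\tfrac12,0)\}$, every profile has $D\ge H/2$, and some profile has triple $(1,0,\tfrac12)$. So $\alpha(R)=\tfrac12$, even though $S/H$ can be zero.

Our hardness result needs a condition on ties.

**Definition 4 (Regular Region).** A chain is *strict* if its coordinates are rational and any two of its points with equal estimates are identical. A region is *regular* if each of its chains is a limit of its strict chains.

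A set of rational points with distinct estimates is regular, and so is an open set. A convex set with nonempty interior is also regular: shrink the chain slightly toward an interior point, then perturb it. Some condition of this kind is necessary. The region $\{(0,0),(1,0)\}$ has $\alpha(R)=0$, but all its estimates are tied, so the best singleton is always optimal.

## 4 Approximation Algorithm for Every Region

The algorithm guesses one member $j_0$ of an optimal set, which we call the *anchor*. An advisor whose set contains $j_0$ never selects a choice with a lower estimate than $j_0$. This leads to the linear program $\mathrm{LP}(j_0)$, in nonnegative variables $x_j$ and $y_{ij}$:

$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_i w_i\sum_j a_{ij}\,y_{ij}\\
\text{subject to}\quad&\textstyle\sum_j x_j=k-1,\\
&\textstyle\sum_j y_{ij}=1&&\text{for all } i,\\
&y_{ij}\le x_j&&\text{for all } i\text{ and all } j\ne j_0,\\
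&y_{ij}=0&&\text{whenever } E_{ij}<E_{ij_0}.
\end{aligned}$$

The program is always feasible, as we may set $y_{ij_0}=1$ for all $i$.

For each benchmark, order $U$ by decreasing estimate, and break ties by increasing accuracy. Let $\underline f(Q)$ be the weighted average accuracy of the first member of $Q$ in these orders. Then $\underline f(Q)\le f(Q)$.

Given $x$, let $\Phi_n(Q)$ be the expected value of $\underline f$ after adding to $Q$ the results of $n$ independent draws from the distribution $x/(k-1)$. When $k=1$ no draws are made.

> **procedure** `Anchor`$(k)$ **begin**
> &emsp;$P:=$ a singleton that maximizes $f$
> &emsp;**for** each $j_0\in U$ **do begin**
> &emsp;&emsp;Find an optimal solution $(x,y)$ of $\mathrm{LP}(j_0)$.
> &emsp;&emsp;$Q:=\{j_0\}$
> &emsp;&emsp;**for** $n:=k-2$ **downto** $0$ **do**
> &emsp;&emsp;&emsp;$Q:=Q\cup\{j\}$, where $j\in U$ maximizes $\Phi_n(Q\cup\{j\})$
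> &emsp;&emsp;**if** $f(Q)>f(P)$ **then** $P:=Q$
> &emsp;**end**
> &emsp;**output** $P$
> **end**

The analysis rests on the following lemma. It shows that a benchmark with any number of points is never worse for sampling than some mixture of five-point profiles.

**Lemma 1 (Reduction to Five Points).** Let $q_1,\dots,q_m\in R$ have nonincreasing estimates, and accuracies $b_1,\dots,b_m$. Let $y$ be a probability vector, and let $J\in\{1,\dots,m\}$ be a random index with

$$\Pr[J>j]\ \le\ e^{-y_j}\Pr[J>j-1]\qquad(1\le j\le m).\tag{1}$$

Let $q_0\in R$ have estimate at most that of every $q_j$ for which $y_j>0$ or $\Pr[J=j]>0$. Then some $(H,S,D)\in K(R)$ satisfies

$$H\ge\sum_j y_jb_j,\qquad S\le\mathbb E\,b_J,\qquad D=\text{the accuracy of }q_0 .$$

*Proof:* The idea is to write $J$ as the minimum of two independent indices, one accounting for $y$ and one for the slack in (1), and then to fix the second.

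Put $H^*=\sum_jy_jb_j$, $S^*=\mathbb E\,b_J$, and $t_j=y_1+\cdots+y_j$. Assign index $j$ the interval $[t_{j-1},t_j)$, and let $b(u)=b_j$ on this interval. Then $H^*=\int_0^1b(u)\,du$.

By (1), the sequence $e^{t_j}\Pr[J>j]$ is nonincreasing, from 1 at $j=0$ to 0 at $j=m$. So there are independent random indices $Y\in\{1,\dots,m,\infty\}$ and $Z\in\{1,\dots,m\}$ with

$$\Pr[Y>j]=e^{-t_j},\qquad \Pr[Z>j]=e^{t_j}\Pr[J>j].$$

Their minimum has the distribution of $J$. As $\Pr[Y=\infty]>0$, every possible value of $Z$ is a possible value of $J$.

Fix $\beta\ge0$. Conditioning on $Z$ shows that $S^*-\beta H^*$ is the expectation, over $z=Z$, of

$$\int_0^{t_z}b(u)\,(e^{-u}-\beta)\,du\;+\;e^{-t_z}b_z\;-\;\beta\int_{t_z}^1b(u)\,du.\tag{2}$$

Take a possible value $z$ for which (2) is at most $S^*-\beta H^*$. Set $t=t_z$, and choose $s\in[0,t]$ so that $e^{-u}-\beta$ is nonnegative on $[0,s)$ and nonpositive on $[s,t)$. Let

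- $j_1$ be a least accurate index whose interval meets $[0,s)$, or $1$ if $s=0$;
- $j_2$ be a most accurate index whose interval meets $[s,t)$, or $z$ if $s=t$;
- $j_4$ be a most accurate index whose interval meets $[t,1)$, or $z$ if $t=1$.

Then $j_1\le j_2\le z\le j_4$, and either $y_{j_4}>0$ or $j_4=z$. Hence $(q_{j_1},q_{j_2},q_z,q_{j_4},q_0)$ is a chain.

Replacing $b(u)$ by $b_{j_1}$, $b_{j_2}$, and $b_{j_4}$ on the three ranges cannot increase (2). It turns (2) into $S-\beta H$ for the profile formed by this chain with $s$ and $t$. So for every $\beta\ge0$, some profile ending in $q_0$ has

$$S-\beta H\ \le\ S^*-\beta H^*.\tag{3}$$

Let $K'$ be the convex hull of the pairs $(H,S)$ of all profiles that use only the points $q_0,\dots,q_m$ and end in $q_0$. This set is compact. Suppose it misses the closed quadrant $\{H\ge H^*,\ S\le S^*\}$. Strict separation then gives $\beta_1,\beta_2\ge0$ with

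$$\beta_1S-\beta_2H>\beta_1S^*-\beta_2H^*\qquad\text{throughout }K'.$$

By compactness we may increase $\beta_1$ slightly, so assume $\beta_1>0$. This contradicts (3) at $\beta=\beta_2/\beta_1$. Hence $K'$ meets the quadrant, which proves the lemma. □

**Theorem 1 (Approximation Guarantee).** Procedure `Anchor` runs in polynomial time. For every region $R$ and every instance lying in $R$, it outputs a set $P$ with $|P|\le k$ and

$$f(P)\ \ge\ \Psi_R(\mathrm{OPT})\ \ge\ \alpha(R)\,\mathrm{OPT}.$$

*Proof:* Let $P^*$ be an optimal set, and consider an iteration with $j_0\in P^*$. Set $x_j=1$ on $P^*\setminus\{j_0\}$, set $x_{j_0}=k-|P^*|$, and set $x_j=0$ elsewhere. Let $y_{ij}$ be the probability that the advisor using $P^*$ selects $j$ on benchmark $i$. This solution is feasible, so the value of $\mathrm{LP}(j_0)$ is at least OPT. From now on, $(x,y)$ denotes the optimal solution found by the procedure.

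Each $\Phi_{n+1}(Q)$ is a convex combination of the values $\Phi_n(Q\cup\{j\})$. The set $Q$ at the end of the inner loop therefore has $f(Q)\ge\Phi_0(Q)\ge\Phi_{k-1}(\{j_0\})$. Since the procedure also considers the best singleton,

$$f(P)\ \ge\ \max\big\{\Phi_{k-1}(\{j_0\}),\ f(\{j_0\})\big\}.\tag{4}$$

Fix a benchmark $i$, and number the choices $1,\dots,m$ in its order. Let $J$ be the first choice among $j_0$ and $k-1$ independent draws. We verify (1) with $y_j=y_{ij}$.

If $j\ge j_0$, then $\Pr[J>j]=0$. If $j<j_0$ and $k=1$, then $y_{ij}=0$. In both cases (1) holds, as it does when $\Pr[J>j-1]=0$. In the remaining case, condition on $J>j-1$. The draws stay independent, and each equals $j$ with probability at least $x_j/(k-1)$. Thus

$$\Pr[J>j\mid J>j-1]\ \le\ \Big(1-\frac{x_j}{k-1}\Big)^{k-1}\le\ e^{-x_j}\ \le\ e^{-y_{ij}}.$$

The anchor's point can serve as $q_0$ in Lemma 1, because $J\le j_0$ and because of the last constraint of the program. Apply the lemma to each benchmark, and average the resulting triples with the weights $w_i$. We obtain $(H,S,D)\in K(R)$ with

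$$H\ge\mathrm{OPT},\qquad S\le\Phi_{k-1}(\{j_0\}),\qquad D=f(\{j_0\}).$$

By (4), $f(P)\ge\max\{S,D\}\ge\Psi_R(\mathrm{OPT})$.

For the running time, the procedure solves $m$ linear programs and evaluates $\Phi$ at most $km^2$ times. To evaluate $\Phi_n(Q)$, again number the choices in a benchmark's order. The first member of the enlarged set comes after $j$ with probability 0 if $Q$ meets $\{1,\dots,j\}$, and with probability $\big(1-(x_1+\cdots+x_j)/(k-1)\big)^n$ otherwise. These are rationals of polynomial length, and they determine $\Phi_n(Q)$. □

The proof treats benchmarks separately, so it tolerates outliers. If benchmarks of total weight $\omega$ have points outside $R$, averaging over the other benchmarks gives $f(P)\ge\alpha(R)(\mathrm{OPT}-\omega)$.

For many regions the anchor is unnecessary. A *corner* of $R$ is a point of $R$ that minimizes both coordinates, such as the origin. The *oracle program* is the usual relaxation of facility location. It maximizes the same objective subject to $\sum_jx_j=k$, $\sum_jy_{ij}=1$, and $0\le y_{ij}\le x_j$. It does not involve the estimates.

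**Theorem 2 (Sampling Without the Estimator).** Let $Q$ consist of $k$ independent draws from $x/k$, where $(x,y)$ is optimal for the oracle program. If the instance lies in a region $R$ that has a corner, then

$$\mathbb E\,f(Q)\ \ge\ \Psi_R(\mathrm{ORC})\ \ge\ \alpha(R)\,\mathrm{ORC}.$$

*Proof:* The oracle program has value at least ORC. On each benchmark, the first member of $Q$ satisfies (1) by the calculation above, now with $k$ draws. Apply Lemma 1 with the corner as $q_0$, and average over benchmarks. This gives a triple in $K(R)$ with $H\ge\mathrm{ORC}$ and $S\le\mathbb E\,f(Q)$. Its value $D$ is the least accuracy in $R$, while $S$ is a convex combination of accuracies in $R$. So $\max\{S,D\}=S$. □

## 5 Complexity of Exceeding the Threshold

We now show that every triple in $K(R)$ gives rise to hard instances. We reduce from *Label Cover*. An instance is a simple bipartite graph with sides $V$ and $W$, where all vertices on one side have the same positive degree, together with a map $\pi_{vw}:\Sigma_V\to\Sigma_W$ for each edge. A labeling $L$ *satisfies* edge $vw$ if $\pi_{vw}(L(v))=L(w)$.

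We use the following consequence of the PCP theorem [11] and parallel repetition [12], in the biregular form obtained from [4].

> For every $\eta>0$ there are finite alphabets $\Sigma_V$ and $\Sigma_W$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than a fraction $\eta$ of the edges.

Call a profile *normal* if $a_3\le\min\{a_1,a_2\}$.

**Lemma 2 (Normal Profiles).** Every profile can be replaced by a normal profile that uses only points of the original chain, without decreasing $H$, increasing $S$, or changing $D$.

*Proof:* Suppose $a_3>\min\{a_1,a_2\}$. If $a_2\le a_1$, replace $p_3$ by $p_2$. Otherwise $a_1$ is the least of $a_1,a_2,a_3$, so $S\ge a_1$. Let $p$ be the most accurate of $p_1,p_2,p_4$, and note that its accuracy is at least $H$. Use the chain $(p_1,p_1,p_1,p,p_5)$ with $s=t=0$. □

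**Theorem 3 (Hardness in a Region).** Let $R$ be regular, let $(H,S,D)\in K(R)$, and let $\delta>0$ satisfy $\max\{S,D\}+\delta<H-\delta$. For instances lying in $R$, it is NP-hard to distinguish

$$\mathrm{OPT}\ge H-\delta\qquad\text{from}\qquad\mathrm{OPT}\le\max\{S,D\}+\delta.$$

*Proof:* The reduction has two independent parts. *Marks* give a consistent labeling exactly one special alignment per benchmark. *Decoys* almost never hit a consistent labeling, but when no good labeling exists, they hit any set that collects a noticeable share of the marks.

*Preparation.* Write the triple as a finite mixture of profiles. By regularity, we can make all chains strict, and all mixture weights and numbers $s,t$ rational, while moving each coordinate of the triple by at most $\delta/2$. Then apply Lemma 2, which preserves strictness and rationality.

Let $(H,S,D)$ now denote the triple of the resulting mixture, and fix an integer $T\ge6/\delta$. It suffices to prove hardness of distinguishing $\mathrm{OPT}\ge H-1/T$ from $\mathrm{OPT}\le\max\{S,D\}+3/T$.

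*Construction.* Take a Label Cover instance with $\eta=T^{-6}$. Let $U=V\times\Sigma_V$ and $k=|V|$. There is one benchmark for each outcome of the following experiment, and its weight is the probability of that outcome. The experiment gives each parameter choice one or more *ranks*.

1. Draw a profile from the mixture. Give every choice rank 5.
2. Draw $w\in W$ uniformly. Independently for each $\tau\in\Sigma_W$, draw a uniform neighbor $v_\tau$ of $w$, and an independent rank equal to 1, 2, or 4 with probabilities $s$, $t-s$, and $1-t$. Give this rank to every choice $(v_\tau,\sigma)$ with $\pi_{v_\tau w}(\sigma)=\tau$. These choices are *marked*.
3. Perform $T$ rounds, independent of each other and of the steps above. In each round, draw $w'\in W$ uniformly, and declare each label of $\Sigma_W$ *bad* independently with probability $T^{-2}$. Give rank 3 to every choice $(v,\sigma)$ such that $v$ is adjacent to $w'$ and $\pi_{vw'}(\sigma)$ is bad. These choices are *decoys*.

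A choice whose smallest rank is $h$ receives the accuracy and estimate of $p_h$. The instance thus lies in $R$. Its data are rational, and it has $O(|W|^{T+1}|V|^{|\Sigma_W|})$ benchmarks, so it can be built in polynomial time.

Because the chains are strict, an advisor using $P$ obtains accuracy $a_h$, where $h$ is the smallest rank held by any member of $P$.

*Completeness.* Suppose $L$ satisfies every edge, and let $P=\{(v,L(v)):v\in V\}$. Exactly one member of $P$ is marked, namely the one with $v=v_{L(w)}$. The accuracy associated with its mark has expectation $H$. Set $P$ contains a decoy only if $L(w')$ is bad in some round, which has probability at most $1/T$. Hence $f(P)\ge H-1/T$.

*Soundness.* Suppose no labeling satisfies more than a fraction $\eta$ of the edges. Let $P$ be any nonempty set with $|P|\le k$, and put $P_v=\{\sigma:(v,\sigma)\in P\}$. With $v$ a uniform neighbor of $w$, define

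$$\theta_{w\tau}=\Pr_v\big[\tau\in\pi_{vw}(P_v)\big],\qquad
\lambda_w=\sum_\tau\theta_{w\tau},\qquad
\mu_w=\max_\tau\theta_{w\tau}.$$

We first show that

$$\mathbb E_w\,\lambda_w\le1\qquad\text{and}\qquad\mathbb E_w\,\mu_w\le T^{-3}.\tag{5}$$

By biregularity, a uniform $w$ with a uniform neighbor $v$ is a uniform edge, and $v$ is uniform in $V$. So $\mathbb E\,\lambda_w\le\mathbb E\,|P_v|\le1$.

For the second bound, label each $w$ with a label $\tau_w$ attaining $\mu_w$. Label each $v$ with a uniform member of $P_v$, or arbitrarily if $P_v$ is empty. For a uniform edge $vw$, let $I$ indicate that $\tau_w\in\pi_{vw}(P_v)$. The expected fraction of satisfied edges is at least $\mathbb E[I/|P_v|]$, where $0/0=0$. By the Cauchy–Schwarz inequality,

$$(\mathbb E\,\mu_w)^2=(\mathbb E\,I)^2\le\mathbb E\big[I/|P_v|\big]\cdot\mathbb E\,|P_v|\le\eta,$$

which proves (5). We now split on the event $\Gamma$ that $P$ contains a decoy. This event is independent of Steps 1 and 2.

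*When $P$ contains a decoy.* Fix the profile and $w$, and let $g(u)=\prod_\tau(1-u\,\theta_{w\tau})$. Set $P$ has no member of rank 1 with probability $g(s)$, and none of rank 1 or 2 with probability $g(t)$. Given $\Gamma$, the expected accuracy is therefore

$$a_1+(a_2-a_1)\,g(s)+(a_3-a_2)\,g(t).\tag{6}$$

For any numbers $\theta_\tau\in[0,1]$ with sum $\lambda$ and maximum $\mu$, replacing the factors $e^{-\theta_\tau}$ by $1-\theta_\tau$ one at a time gives

$$0\le e^{-\lambda}-\prod_\tau(1-\theta_\tau)\le\sum_\tau\frac{\theta_\tau^2}{2}\,e^{-(\lambda-\theta_\tau)}\le\frac\mu2\,\lambda e^{1-\lambda}\le\frac\mu2 .$$

So $|g(u)-e^{-u\lambda_w}|\le\mu_w/2$ for $u\in[0,1]$, and (6) is at most

$$\mu_w+a_3+(a_1-a_3)\int_0^s\lambda_we^{-u\lambda_w}\,du+(a_2-a_3)\int_s^t\lambda_we^{-u\lambda_w}\,du.\tag{7}$$

For $\lambda>0$ and $u\in[0,1]$, the bound $\lambda e^{1-\lambda}\le1$ and the weighted arithmetic–geometric mean inequality give

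$$\lambda e^{-u\lambda}=e^{-u}\lambda^{1-u}\big(\lambda e^{1-\lambda}\big)^u\le e^{-u}\big(u+(1-u)\lambda\big).$$

The resulting inequality also holds at $\lambda=0$. By (5), it follows that $\mathbb E_w[\lambda_we^{-u\lambda_w}]\le e^{-u}$.

Both integrals in (7) have nonnegative coefficients, because the profile is normal. Averaging (7) over $w$ and over the mixture shows that the expected accuracy given $\Gamma$ is at most $S+T^{-3}$.

*When $P$ contains no decoy.* Now the accuracy is $a_5$ unless $P$ has a marked member. Let $\kappa$ be the probability that $P$ has a marked member, and let $\kappa'$ be the probability that one given round creates a decoy in $P$. Then

$$\kappa=\mathbb E_w\Big[1-\prod_\tau(1-\theta_{w\tau})\Big],\qquad
\kappa'=\mathbb E_w\Big[1-\prod_{\tau\,:\,\theta_{w\tau}>0}(1-T^{-2})\Big].$$

Whenever $\mu_w\le T^{-2}$, the first bracket is at most the second. By (5) and Markov's inequality, $\mu_w>T^{-2}$ has probability at most $1/T$. Thus $\kappa\le\kappa'+1/T$. The probability that $P$ has a marked member but no decoy is then

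$$\kappa\,(1-\kappa')^T\ \le\ \kappa'e^{-T\kappa'}+1/T\ \le\ 2/T.$$

Combining the two cases,

$$f(P)\ \le\ \Pr[\Gamma]\,(S+T^{-3})+(1-\Pr[\Gamma])\,D+2/T\ \le\ \max\{S,D\}+3/T.\qquad\square$$

**Theorem 4 (Exact Threshold).** Let $R$ be regular. Advisor Set in $R$ has a polynomial-time $\alpha(R)$-approximation algorithm, and achieving any larger constant ratio is NP-hard.

Moreover, accuracy $\Psi_R(c)$ is attainable in polynomial time whenever $\mathrm{OPT}\ge c$. For every $\delta>0$ with $\Psi_R(c)+\delta<c-\delta$, it is NP-hard to distinguish $\mathrm{OPT}\ge c-\delta$ from $\mathrm{OPT}\le\Psi_R(c)+\delta$.

*Proof:* The algorithmic claims follow from Theorem 1, since $\Psi_R$ is nondecreasing.

Given a ratio $\alpha'$ with $\alpha(R)<\alpha'\le1$, choose a triple with $\max\{S,D\}<\alpha'H$. Then choose $\delta>0$ with $\max\{S,D\}+\delta<\alpha'(H-\delta)$. An $\alpha'$-approximation algorithm would separate the two cases of Theorem 3.

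For the last claim, apply Theorem 3 with $\delta/2$ to a triple that has $H\ge c$ and $\max\{S,D\}\le\Psi_R(c)+\delta/2$. □

## 6 Results for Estimators of Bounded Error

We now evaluate these quantities for two natural error models. Both regions below are convex with nonempty interior and contain the origin, so Theorems 2 and 4 apply. Only the order of the estimates matters to an advisor, so it is enough for an estimator to meet the error bound after a strictly increasing recalibration.

### 6.1 Relative error

For $0<\gamma<1$, let

$$R_\gamma=\{(a,E)\in[0,1]^2:\ \gamma a\le E\le a\}.$$

**Theorem 5 (Threshold for Relative Error).** We have $\alpha(R_\gamma)=\min\{\gamma,r(\gamma)\}$, where $r(\gamma)$ is the unique solution $r\in(1/e,1)$ of

$$\gamma\,(1-r+r\ln r)=1/e+r\ln r.\tag{8}$$

This threshold is strictly greater than $\gamma(1-1/e)$. It equals $\gamma$ exactly when $\gamma\le\gamma^*$, where $\gamma^*\approx0.5924$ is the unique solution in $(1/e,1)$ of

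$$\gamma(1-\gamma)(1-\ln\gamma)=1/e.$$

*Proof:* Define

$$F_\rho(t)=\int_0^t\min\big\{\gamma(e^{-u}-\rho),\ e^{-u}-\rho\big\}\,du .$$

The integrand decreases strictly in both $u$ and $\rho$. So $F_\rho$ is concave, and $F_\rho(1)$ decreases strictly in $\rho$. For $\rho\in[1/e,1]$, splitting the integral at $u=\ln(1/\rho)$ gives

$$F_\rho(1)=\gamma\,(1-\rho+\rho\ln\rho)-(1/e+\rho\ln\rho).\tag{9}$$

This is positive at $\rho=1/e$ and negative at $\rho=1$, so (8) has a unique solution $r$.

*Lower bound.* Let $\rho=\min\{\gamma,r\}$. Then $F_\rho(0)=0$ and $F_\rho(1)\ge0$, so $F_\rho\ge0$ on $[0,1]$ by concavity. We show that every profile has $S-\rho H\ge0$. This inequality then extends to all of $K(R_\gamma)$.

Write $a_h=z_hE_h/\gamma$ with $z_h\in[\gamma,1]$. Since the estimates are nonincreasing, $(a_1,a_2,a_3,a_4)$ is a nonnegative combination of

$$(z_1,0,0,0),\quad(z_1,z_2,0,0),\quad(z_1,z_2,z_3,0),\quad(z_1,z_2,z_3,z_4).$$

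For fixed $s$ and $t$, the expression $S-\rho H$ is linear in the accuracies. On the first vector it is at least $F_\rho(s)\ge0$. On the second and third it is at least $F_\rho(t)\ge0$. On the fourth it is at least

$$G(t)=F_\rho(t)+\gamma e^{-t}-\rho(1-t).$$

This is also nonnegative, because $G(0)=\gamma-\rho\ge0$ and $G'(t)=(1-\gamma)\min\{\rho,e^{-t}\}\ge0$.

*Upper bound.* Let $p=(\gamma,\gamma)$, $p'=(1,\gamma)$, and $o=(0,0)$. The chain $(p,p,p,p',o)$ with $s=t=0$ has triple $(1,\gamma,0)$. The chain $(p,p',o,o,o)$ with $s=\ln(1/r)$ and $t=1$ has $D=0$ and $S-rH=F_r(1)=0$. Hence $\alpha(R_\gamma)\le\min\{\gamma,r\}$.

The second profile has $S\ge\gamma(1-1/e)$ and $H<1$. So $r>\gamma(1-1/e)$, and the threshold exceeds $\gamma(1-1/e)$ as well.

*The transition.* For $\gamma\le1/e$ we have $r>\gamma$. For larger $\gamma$, we have $r\ge\gamma$ exactly when $F_\gamma(1)\ge0$. By (9), this says that $\gamma(1-\gamma)(1-\ln\gamma)\ge1/e$.

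The left side is log-concave, being the product of the positive concave functions $1-\gamma$ and $\gamma(1-\ln\gamma)$. It exceeds $1/e$ at $\gamma=1/e$ and vanishes at $\gamma=1$. It therefore crosses $1/e$ exactly once in between. □

**TABLE 1.** *Approximation Ratios Under Relative Error, to Three Decimals*

| $\gamma$ | 0.3 | 0.5 | 0.7 | 0.8 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|
| Two-step bound $\gamma(1-1/e)$ | 0.190 | 0.316 | 0.442 | 0.506 | 0.569 | 0.632 |
| Exact threshold $\alpha(R_\gamma)$ | 0.300 | 0.500 | 0.605 | 0.615 | 0.624 | 0.632 |

As Table 1 shows, a relative error of 30% lowers the achievable ratio by less than 0.03.

### 6.2 Greedy sets under relative error

Procedure `Greedy` of [1] starts from an optimal set of size at most $\ell$. It repeatedly adds the choice that maximizes $f$ until the set has size $k$, and returns the best set it has seen. A good estimator does not give this procedure a constant ratio. The following example is an advising counterpart of the failure of greedy maximization shown by Horel and Singer [6, Proposition 6].

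**Theorem 6 (Ratio of `Greedy`).** For every rational $0<\gamma<1$ and all $1\le\ell\le k$, there is an instance lying in $R_\gamma$ on which `Greedy` has ratio at most $2(\ell+1)/\big((1-\gamma)k\big)$.

*Proof:* We use unnormalized weights. Benchmark 0 has weight $\Lambda=2(\ell+1)/(1-\gamma)$, and benchmarks $1,\dots,k$ have weight 1. The universe consists of choices $0,1,\dots,k$ and $k$ further *idle* choices.

On benchmark 0, choice 0 has point $(1,\gamma)$, and choices $1,\dots,k$ have point $\big(\tfrac{1+\gamma}2,\tfrac{1+\gamma}2\big)$. On benchmark $i\ge1$, choice $i$ has point $(1,1)$. All remaining points are $(0,0)$.

A set containing $n\ge1$ of the choices $1,\dots,k$ has value $\Lambda-\ell-1+n$. A set containing none of them has value $\Lambda$ if it contains choice 0, and value 0 otherwise. So `Greedy` starts from choice 0, possibly with some idle choices, and at each step strictly prefers to add another idle choice. It returns value $\Lambda$, whereas $\{1,\dots,k\}$ has value at least $k$. □

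### 6.3 Absolute error

For $0<\Delta\le\frac12$, let

$$R^+_\Delta=\{(a,E)\in[0,1]^2:\ |a-E|\le\Delta\}.$$

Here alignments of low accuracy can be ranked arbitrarily, so the accuracy curve is more informative than the ratio. We evaluate the curve at $c=1$, where a perfect advisor set exists. The two-step argument of [5] guarantees accuracy $1-1/e-2\Delta$ in this case.

**Theorem 7 (Attainable Accuracy for Absolute Error).** We have

$$\Psi_{R^+_\Delta}(1)=\min\{1-2\Delta,\ 1-1/e\}.$$

*Proof:* A mixture with $H=1$ uses only profiles with $H=1$. In such a profile, $a_1=1$ if $s>0$, and $a_2=1$ if $t>s$. Hence $S=1-e^{-t}(1-a_3)$.

If $t=1$, then $S\ge1-1/e$. If $t<1$, then $a_4=1$, and so

$$S\ge a_3\ge E_3-\Delta\ge E_4-\Delta\ge1-2\Delta.$$

Both bounds are attained with $D=0$. Let $p=(1-2\Delta,1-\Delta)$, $p'=(1,1-\Delta)$, and $o=(0,0)$. Use the chain $(p',p',o,o,o)$ with $s=t=1$, and the chain $(p,p,p,p',o)$ with $s=t=0$. □

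Thus when a perfect advisor set exists, absolute errors of up to $1/(2e)\approx0.18$ leave the worst-case guarantee equal to that of an oracle.

## 7 Conclusion

For every regular region, chains of five points determine exactly how well advisor sets can be learned in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. A single algorithm is optimal for all of these regions. Under relative error, the loss from estimation and the loss from computation do not multiply, and for $\gamma\le\gamma^*$ the guarantee reflects only the first.

### 7.1 Further research

Our results are worst-case statements about training accuracy, and we have not tested `Anchor` on alignment benchmarks. It would be useful to compare it with greedy sets on real data, and to see whether the sets of Theorem 2 generalize better because they are not fitted to the estimator's mistakes. On the theoretical side, we leave open the threshold of a region under positive error tolerance, and the threshold of regions that are not regular, such as those produced by integer-valued estimators.
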